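\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Limits of Regression Kink Designs\\ for Quantile Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression kink designs identify average effects when each individual's outcome is smooth in the running variable (Card, Lee, Pei and Weber, 2015). They identify quantile effects of a binary treatment when conditional distribution functions are smooth (Chen, Chiang and Sasaki, 2020), which is a different requirement. This paper determines what individual smoothness alone reveals about quantile effects. If $H$ bounds the tail of the size of individual responses, quantile effects are identified if and only if $\liminf_{t\to\infty}tH(t)=0$. Under moment conditions we find the exact minimax rates. With two derivatives, two moments and no smoothness of outcome densities, the average effect is estimable at rate $n^{-1/5}$, whereas the optimal rates for quantile effects are $n^{-1/7}$ in integrated loss and $n^{-1/11}$ at a given quantile. The existing local Wald estimator is not uniformly consistent. We give rate-optimal estimators and a finite-sample confidence band whose width has the optimal order.
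\end{abstract}

\section{Introduction}

Several papers establish what a regression kink design identifies. Card, Lee, Pei and Weber (2015) treat average effects of a continuous treatment, and Dong (2018) treats average effects of a binary treatment. Chiang and Sasaki (2019) and Chen, Chiang and Sasaki (2020) supply the two quantile counterparts. The case that Card et al.\ make for the design concerns individuals. Each person's outcome, and each person's density of the running variable, vary smoothly, so a kink in the data must come from the policy. The quantile theory for binary treatments assumes instead that the conditional distribution functions of the potential outcomes are smooth in the running variable. Individual smoothness does not imply this. For example, if the running variable is last year's earnings and some workers' earnings do not change, then this year's earnings have a moving mass point. This paper determines what the design reveals about quantile effects when only individuals are smooth.

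Specifically, we show that the answer depends on how heterogeneous the responses to the running variable are. Suppose that $Y=A+SX$, where $A$, $S$ and $X$ are independent and $S$ is standard Cauchy. Every individual response is linear, and yet
\[
\E[e^{i\xi Y}\mid X=x]=e^{-|\xi||x|}\,\E[e^{i\xi A}]
\]
has a kink at zero. We show that kinks of this origin can exactly offset a change in the outcome distribution of the local compliers. We also show that the Cauchy tail is the exact threshold, which gives a necessary and sufficient condition for identification.

Lighter tails restore identification, but they can still imitate a kink outside a very small neighborhood of the threshold. Our second main result gives the resulting minimax rates. The effect at a given quantile is always polynomially harder to estimate than the average effect. If outcome distributions are unrestricted, no amount of individual smoothness and no number of moments yields an integrated error of smaller order than $n^{-1/4}$, although the rate for the average effect approaches $n^{-1/2}$.

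These results relate to work on distributional effects at thresholds, including Frandsen, Fr\"olich and Melly (2012) on discontinuities, Chiang, Hsu and Sasaki (2019) on uniform inference for local Wald ratios, and Wang and Zhang (2025) and Schindl and Wasserman (2026) on distributional effects of a kinked continuous treatment. These papers work with regular conditional outcome distributions, for which quantiles behave much like means. To our knowledge, neither the identification threshold nor the gap in rates has been obtained before. Our confidence band accounts for worst-case bias, as Armstrong and Koles\'ar (2018) and Noack and Rothe (2024) do for average effects.

Several tools are borrowed. The link between $o(1/t)$ tails and differentiability of a characteristic function is due to Zygmund (1947) and Pitman (1956). Our construction of random slopes uses the Fourier slice identity familiar from random coefficient models (Beran, Feuerverger and Hall, 1996). Bandwidths that depend on the resolution in the outcome appear in Tang and Yang (2025), where they grow at finer resolutions; here they shrink. We invert distribution functions by rearrangement (Chernozhukov, Fern\'andez-Val and Galichon, 2010), and the lower bounds use the methods of Le Cam and Assouad (see Tsybakov, 2009).

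Section \ref{sec:id} gives the identification result and Section \ref{sec:rates} gives the optimal rates. Section \ref{sec:guide} describes the estimators and the band. Appendix \ref{app:theory} states the formal results on inference, and Appendix \ref{app:proofs} contains the remaining proofs.

\section{Identification: the First Main Result}\label{sec:id}

We use the model of Chen, Chiang and Sasaki (2020),
\begin{equation}
Y=g(D,X,U),\qquad D=\one\{h(X)\ge V\}.
\end{equation}
The outcome $Y\in\mathbb R$, the treatment $D$ and the running variable $X\in[-1,1]$ are observed. The resistance to treatment $V\in[0,1]$ and the type $U$ are not, and $U$ may take values in any measurable space. A \emph{structure} consists of $g$, $h$ and the law of $(U,V,X)$. All functions are jointly measurable.

Fix $s>1$ and $L\ge1$, and let $\ell=\lceil s\rceil-1$. Write $\|\cdot\|_s$ for the maximum of the supremum norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-H\"older constants of those of order $\ell$. The letters $c$ and $C$ denote positive constants that depend only on fixed parameters and kernels. The Fourier transform is $\F N(\omega)=\int e^{-i\omega z}N(z)dz$.

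\begin{assumption}[Kink Design with Smooth Individuals]\label{a:1}
\mbox{}\newline
(i) $h:[-1,1]\to[0,1]$ is continuous, and $\|h\|_s\le L$ on each of $[-1,0]$ and $[0,1]$.\newline
(ii) Given $U=u$, the pair $(V,X)$ has a density with $\|f(\cdot,\cdot|u)\|_s\le L$ on $[0,1]\times[-1,1]$.\newline
(iii) $\Delta:=[h'(0^+)-h'(0^-)]\,\E f(h(0),0|U)$ satisfies $|\Delta|\ge1/L$.\newline
(iv) $B(u):=\max_{d\in\{0,1\}}\|g(d,\cdot,u)-g(d,0,u)\|_s$ is finite for every $u$.
\end{assumption}

Parts (i) and (iii) describe the kink. Parts (ii) and (iv) are individual smoothness conditions of the kind used by Card et al.\ (2015). The variable $B=B(U)$ measures how strongly a person's outcome responds to the running variable. For a linear response it is the absolute slope. No independence is assumed, and outcomes may be discrete, continuous or mixed.

The local compliers are those with $(V,X)=(h(0),0)$. By Bayes' rule, their potential outcomes have the distribution functions
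\[
F_d(y)=\frac{\E[\one\{g(d,0,U)\le y\}f(h(0),0|U)]}{\E f(h(0),0|U)},\qquad d\in\{0,1\}.
\]
Let $Q_d(\theta)=\inf\{y:F_d(y)\ge\theta\}$. The quantile treatment effect is $\tau(\theta)=Q_1(\theta)-Q_0(\theta)$. It is \emph{identified} in a class if any two structures in the class that give the same law of $(Y,D,X)$ have the same $\tau$.

Put $w_1(x,u)=\int_0^{h(x)}f(v,x|u)dv$ and $w_0(x,u)=\int_{h(x)}^1f(v,x|u)dv$. These functions are continuous in $x$, and their $\|\cdot\|_s$ norms on each side of zero are at most $C$. For bounded $k$ and $\varphi$, conditioning on $U$ and the Leibniz rule give
\begin{align}
\E[k(X)\varphi(Y)\one\{D=d\}]&=\E\int_{-1}^1k(x)\varphi(g(d,x,U))w_d(x,U)dx,\label{eq:obs}\\
\E\big[\varphi(g(d,0,U))\{w_d'(0^+,U)-w_d'(0^-,U)\}\big]&=(2d-1)\Delta\int\varphi\,dF_d.\label{eq:kink}
\end{align}

For a nonincreasing $H:[0,\infty)\to[0,1]$, let $\M(H)$ be the class of structures that satisfy Assumption \ref{a:1} and $\Prob(B>t)\le H(t)$ for all $t\ge0$. Fix a real, even Schwartz function $N$ with $\F N=0$ on $[-1,1]$ and $\int_0^\infty zN(z)dz=1$.\footnote{Since $|z|=\pi^{-1}\int(1-\cos\omega z)\omega^{-2}d\omega$, we have $\int_0^\infty zN(z)dz=-(2\pi)^{-1}\int\omega^{-2}\F N(\omega)d\omega$. Thus $\F N$ can be a suitable multiple of any even, nonnegative, nonzero $C_c^\infty$ function supported outside $[-1,1]$.}

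\begin{theorem}[Identification]\label{th:id}
Let $s\ge2$, and let $L$ exceed a constant depending on $s$. Then $\tau$ is identified in $\M(H)$ if and only if
\[
\liminf_{t\to\infty}tH(t)=0.
\]
More precisely:\newline
(i) Suppose $t_k\to\infty$ and $t_kH(t_k)\to0$. For $\xi\ne0$ put $b_k=1/(|\xi|t_k)$. Then
\[
\int e^{i\xi y}dF_d(y)=\lim_{k\to\infty}\frac{\E[N(X/b_k)\,e^{i\xi Y}\one\{D=d\}]}{\E[N(X/b_k)\one\{D=d\}]}.
\]
(ii) Suppose $\liminf_{t\to\infty}tH(t)>0$. For every $\theta_0\in(0,1)$, the class $\M(H)$ contains two structures with the same law of $(Y,D,X)$ and opposite signs of $\tau(\theta_0)$. They share the same $h$. In both, $X$ is independent of $(U,V)$ and every $g(d,\cdot,u)$ is linear.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{th:id}:}
(i) Fix $d$ and $u$, and write $g(x)$, $w(x)$ and $b=b_k$. By (\ref{eq:obs}), $b^{-2}$ times the numerator equals $\E[I_1+I_2]$, where
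\[
I_1=\int_{|z|\le1/b}N(z)e^{i\xi g(bz)}\frac{w(bz)-w(0)}{b}dz,\qquad
I_2=\frac{w(0)}b\int_{|z|\le1/b}N(z)e^{i\xi g(bz)}dz.
\]
The integrand of $I_1$ is bounded by $C|zN(z)|$. Hence $I_1$ is bounded and converges to $e^{i\xi g(0)}\{w'(0^+)-w'(0^-)\}$. By (\ref{eq:kink}), $\E I_1\to(2d-1)\Delta\int e^{i\xi y}dF_d(y)$.

We always have $|I_2|\le C/b$. Suppose now that $B(u)\le t_k$. Because $s\ge2$, replacing $g(bz)$ by $g(0)+g'(0)bz$ changes $I_2$ by at most $C|\xi|Bb=CB/t_k$. Extending the integral to $\mathbb R$ then changes it by at most $Cb$. What remains is a multiple of $\F N(-\xi g'(0)b)$, which is zero since $|\xi g'(0)b|\le1$. Therefore
\[
\E|I_2|\le C|\xi|\,t_kH(t_k)+C\,\E\min\{B/t_k,1\}+Cb_k\to0.
\]
With $1$ in place of $e^{i\xi Y}$ we have $|I_2|\le Cb$, because $\int N=0$. So $b^{-2}$ times the denominator converges to $(2d-1)\Delta\neq0$. This proves the formula, which determines $F_0$, $F_1$ and $\tau$.

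(ii) Take the two structures of Appendix \ref{sec:lf} with the single layout and $r=1$, and complete them by Lemma \ref{l:linear} with $\Omega=\infty$. By (\ref{eq:density}) they have the same observed law. By (\ref{eq:sep}) their effects at $\theta_0$ have opposite signs. Lemma \ref{l:linear} gives $\Prob(B>t)\le C\eps/(1+t)$. The hypothesis and the monotonicity of $H$ give $H(t)\ge c/(1+t)$ for all $t\ge0$. Both structures therefore belong to $\M(H)$ when $\eps$ is small. \qed

\bigskip\noindent\textbf{Discussions of Theorem \ref{th:id}:}
A discontinuity design compares levels of expectations such as (\ref{eq:obs}), and bounded convergence handles levels without any tail condition. A kink design compares slopes. A fraction of order $b$ of the population then matters at distance $b$ from the threshold, provided that its outcomes move by order one over that distance. This is what a tail of order $1/t$ permits. The structures in part (ii) violate the distributional smoothness assumed by Chen, Chiang and Sasaki (2020), so their theorem is not contradicted. These structures also lack a finite mean at $x\ne0$. The next section shows that the same mechanism continues to limit estimation when moments exist. $\triangle$

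\section{Optimal Rates: the Second Main Result}\label{sec:rates}

We observe $n$ independent copies of $(Y,D,X)$. Fix $a\in(0,1/2)$ and put $\Theta=[a,1-a]$. We measure errors in $L^p(\Theta)$ for $p\in\{1,\infty\}$. Let $\nabla_tF(y)=F(y+t)-F(y)$.

\begin{assumption}\label{a:2}
Let $q>1$ and $\gamma\ge1$ be finite. For $d\in\{0,1\}$:\newline
(i) $\E B^q\le L^q$.\newline
(ii) $\|\nabla_t^{\lceil\gamma\rceil}F_d\|_{L^p(\mathbb R)}\le L|t|^\gamma$ for all $t\in\mathbb R$.\newline
(iii) $|Q_d|\le L$ on $[a/2,1-a/2]$.\newline
(iv) If $p=\infty$, then $Q_d$ is $L$-Lipschitz on $[a/2,1-a/2]$.
\end{assumption}

The index $\gamma$ is the smoothness of the compliers' distribution functions in the outcome. When $\gamma=1$, part (ii) holds for every distribution if $p=1$, and it requires a bounded density if $p=\infty$. Part (iv) is the usual lower bound on the density. Let $\M_p$ be the class of structures satisfying Assumptions \ref{a:1} and \ref{a:2}. Define $\rho_1$ and $\rho_\infty$ by
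\begin{align}
\frac1{\rho_1}&=2+\max\Big\{\frac3{s-1},\ \frac2\gamma+\frac3{q-1}\Big\},\label{eq:rho1}\\
\frac1{\rho_\infty}&=2+3\max\Big\{\frac{1+1/\gamma}{s-1},\ \frac1\gamma+\frac{1+1/\gamma}{q-1}\Big\}.\label{eq:rhoinf}
\end{align}

\begin{theorem}[Minimax Rates]\label{th:rate}
Let $s>1$ and $p\in\{1,\infty\}$, and let $L$ exceed a constant depending on $(s,q,\gamma,a)$. For all large $n$,
\[
c\,n^{-\rho_p}\le\inf_{\hat\tau}\sup_{\M_p}\E\|\hat\tau-\tau\|_{L^p(\Theta)}\le C\,n^{-\rho_p}.
\]
The estimators of Section \ref{sec:guide} attain the upper bounds. For $p=\infty$, the lower bound also holds for the loss $|\hat\tau(\theta_0)-\tau(\theta_0)|$ at each $\theta_0\in\Theta$. If Assumption \ref{a:2} (i) is strengthened to $B\le L$, the lower bounds hold with $1/(q-1)$ replaced by zero.
\end{theorem}

A proof is given in Appendix \ref{sec:proofrate}. Bounded responses satisfy Assumption \ref{a:2} (i) for every $q$, so the last lower bounds are attained up to an arbitrarily small power of $n$.

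\bigskip\noindent\textbf{Discussions of Theorem \ref{th:rate}:}
Suppose that $q\ge2$ and $\E g(d,0,U)^2\le L^2$. The latter holds in all the structures used for our lower bounds. The average effect for the local compliers is then estimable at rate $n^{-\rho_0}$, where $1/\rho_0=2+3/(s-1)$. Indeed, $g(d,\cdot,u)w_d(\cdot,u)$ has one-sided norms at most $C\{|g(d,0,u)|+B(u)\}$, so the statistic (\ref{eq:mu}) below with $\varphi(y)=y$ has bias $O(b^{s-1})$ and variance $O(1/(nb^3))$. The table compares the three exponents.

\begin{center}
\begin{tabular}{lccc}
\hline
 & average, $\rho_0$ & integrated, $\rho_1$ & given quantile, $\rho_\infty$\\
\hline
$s=q=2,\ \gamma=1$ & $1/5$ & $1/7$ & $1/11$\\
$s=q=4,\ \gamma=2$ & $1/3$ & $1/4$ & $1/5$\\
$s,q\to\infty,\ \gamma=1$ & $1/2$ & $1/4$ & $1/5$\\
\hline
\end{tabular}
\end{center}

We always have $\rho_\infty<\rho_0$. We have $\rho_1=\rho_0$ exactly when the first term in (\ref{eq:rho1}) is at least the second, which for $\gamma=1$ requires $s<5/2$. The second terms in (\ref{eq:rho1}) and (\ref{eq:rhoinf}) come from populations with linear responses, so they have nothing to do with individual curvature. The hardest structures for $p=\infty$ have always-takers whose outcomes concentrate near the quantile of interest. Those for $p=1$ have bounded outcome densities in every group. $\triangle$

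\bigskip
Both exponents tend to zero as $q\downarrow1$. At the threshold of Theorem \ref{th:id}, the loss of identification can be measured as follows.

\begin{proposition}[Width of the Identified Set]\label{p:width}
Let $s\ge2$, $\theta_0\in\Theta$ and $L$ be large. In the definition of $\M_\infty$, replace Assumption \ref{a:2} (i) by $\Prob(B>t)\le\beta/t$ for all $t>0$. As $\beta\downarrow0$, the supremum of the differences in $\tau(\theta_0)$ between structures with the same observed law is of exact order $\beta^{\gamma/(\gamma+1)}$.
\end{proposition}

\section{Estimation and Inference: a Practical Guideline}\label{sec:guide}

The local Wald estimator of Chen, Chiang and Sasaki (2020) differentiates a regression of $\one\{Y\le y\}\one\{D=d\}$ on $X$. Proposition \ref{p:wald} in Appendix \ref{app:theory} shows that it is not uniformly consistent in our classes, whatever its bandwidth. The remedy is to smooth the indicator at a resolution $r$, and to take the bandwidth $b$ so small that few outcomes move by more than $r$ across the window.

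Fix an integer $M\ge\max\{s,q,\gamma\}$. Let $K$ be bounded and supported on $[0,1]$, with $\int z^kK(z)dz=\one\{k=1\}$ for $k=0,\dots,M$. The equivalent kernel of a one-sided local polynomial slope estimator is an example. We estimate $\Delta\int\varphi\,dF_d$ by
\begin{equation}\label{eq:mu}
\hat\mu_d(\varphi,b)=\frac{2d-1}{nb^2}\sum_{i=1}^nK(|X_i|/b)\,\varphi(Y_i)\one\{D_i=d\}.
\end{equation}
Let $R_0$ be a $C^\infty$ distribution function with $R_0(-1)=0$ and $R_0(1)=1$, and put
\[
R(t)=\sum_{l=1}^M(-1)^{l+1}\binom MlR_0(t/l),\qquad R_{y,r}(z)=R\Big(\frac{y-z}r\Big).
\]
Write $[x/z]_0^1$ for the ratio truncated to $[0,1]$, with value zero if $z=0$. Given an estimator $\hat F_d$, define for all real $\theta$
\begin{equation}\label{eq:Q}
\hat Q_d(\theta)=-L+\int_{-L}^L\one\{\hat F_d(y)<\theta\}dy,\qquad\hat\tau=\hat Q_1-\hat Q_0.
\end{equation}

For the uniform loss, set $\eps=n^{-\rho_\infty}$, $r=\eps^{1/\gamma}$ and
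\begin{equation}\label{eq:estinf}
b=\min\{(\eps r)^{1/(s-1)},\ r(\eps r)^{1/(q-1)}\},\qquad
\hat F_d(y)=\Big[\frac{\hat\mu_d(R_{y,r},b)}{\hat\mu_d(1,b)}\Big]_0^1.
\end{equation}

For the integrated loss, each resolution receives its own bandwidth. Set $\eps=n^{-\rho_1}$, $r_j=2^{-j}$ and $\delta=\min\{s-1,q-1\}/6$. Let $J$ be the first $j$ with $r_j\le\eps^{1/\gamma}$. Put $\varphi_{0,y}=R_{y,1}$ and $\varphi_{j,y}=R_{y,r_j}-R_{y,r_{j-1}}$ for $j\ge1$, and use
\begin{equation}\label{eq:est1}
b_j=\min\Big\{(\eps r_j^\delta)^{\frac1{s-1}},\ r_j\big(\eps(r_J/r_j)^\delta\big)^{\frac1{q-1}}\Big\},\qquad
\hat F_d(y)=\Big[\frac{\sum_{j=0}^J\hat\mu_d(\varphi_{j,y},b_j)}{\hat\mu_d(1,b_0)}\Big]_0^1.
\end{equation}

For a confidence band of level $1-\alpha$, use (\ref{eq:estinf}) with $\gamma=1$ and with $R_0$ in place of $R$. Put $e=C_*\eps/\alpha$, where $C_*$ is the constant in Theorem \ref{th:band}, and report
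\begin{equation}\label{eq:band}
\big[\hat Q_1(\theta-e)-\hat Q_0(\theta+e)-2r,\ \ \hat Q_1(\theta+e)-\hat Q_0(\theta-e)+2r\big],\qquad\theta\in\Theta.
\end{equation}
Its coverage does not require the outcomes to have densities. One rejects the hypothesis of no effect if the band does not contain the zero function, and the hypothesis of a homogeneous effect if it contains no constant function.

\section{Summary}

Smooth individual responses need not aggregate to a smooth outcome distribution, and a kink design cannot always tell the resulting irregularity from a treatment effect. We have shown that quantile effects of a binary treatment are identified exactly when the tail bound on the responses falls below the Cauchy order along some sequence. Under moment conditions we have found the minimax rates in integrated, pointwise and uniform loss, together with procedures that attain them. The procedures take the indices of the class as given, and the constant in the band is conservative. Data-driven tuning is not addressed here.

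\appendix
\section*{Mathematical Appendix}

\section{Estimation and Inference: Formal Theory}\label{app:theory}

\begin{theorem}[Confidence Band]\label{th:band}
Let $\alpha\in(0,1/4)$, and compute $\rho_\infty$ with $\gamma=1$. There is a constant $C_*$, depending only on $(s,q,L,M,K,R_0)$, for which the following hold.\newline
(i) Under Assumptions \ref{a:1} and \ref{a:2} (i), (iii), for every $n$, the band (\ref{eq:band}) contains $\tau(\theta)$ for all $\theta\in\Theta$ with probability at least $1-\alpha$.\newline
(ii) If $Q_0$ and $Q_1$ are also $L$-Lipschitz on $[a/2,1-a/2]$ and $e\le a/4$, then its maximal width is at most $8(1+LC_*/\alpha)n^{-\rho_\infty}$ with probability at least $1-\alpha$.\newline
(iii) Let $L$ and $n$ be large. Any confidence interval for $\tau(\theta_0)$, $\theta_0\in\Theta$, that has level $1-\alpha$ throughout $\M_\infty$ has length at least $c_\alpha n^{-\rho_\infty}$ with probability at least $1-3\alpha$ under some structure in $\M_\infty$.
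\end{theorem}

The next result concerns the local cubic Wald ratios $\tilde F_d$ of Chen, Chiang and Sasaki (2020). As in that paper, the kernel is bounded, nonnegative and supported on $[-1,1]$, with nonsingular one-sided moment matrices. Let $\tilde Q_d$ and $\tilde\tau$ be obtained by the rearrangement (\ref{eq:Q}) on a fixed interval $[-T,T]$.

\begin{proposition}\label{p:wald}
Fix the kernel and $T$, and let $L$ be large. For every bandwidth sequence with $b_n\to0$ and $nb_n^3\to\infty$,
\[
\liminf_{n\to\infty}\sup_{\M_1\cap\M_\infty}\E\|\tilde\tau-\tau\|_{L^1(\Theta)}>0.
\]
This remains true among structures with linear responses, $B\le L$ and $\tau\equiv0$.
\end{proposition}

\section{Auxiliary Lemmas and Proofs}\label{app:proofs}

\subsection{Auxiliary Lemmas}

\subsubsection{Bias, Variance and Inversion}

Assumptions \ref{a:1} and \ref{a:2} (i), (iii) are in force in the next three lemmas.

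\begin{lemma}\label{l:bias}
Let $b,r\in(0,1]$. If $\varphi\in C^{M+1}(\mathbb R)$ and $|\varphi^{(k)}|\le r^{1-k}$ for $0\le k\le M+1$, then
\[
\Big|\E\hat\mu_d(\varphi,b)-\Delta\int\varphi\,dF_d\Big|\le C\{b^{s-1}+(b/r)^{q-1}\}.
\]
\end{lemma}

\begin{proof}
Fix $u$, and put $\bar B=1+B(u)$ and $G(x)=\varphi(g(d,x,u))w_d(x,u)$. The functional
\[
\mathcal E(G)=b^{-2}\int_0^bK(x/b)G(x)dx-G'(0^+)
\]
vanishes on polynomials of degree at most $M$. Let $\bar g$ and $\bar w$ be the Taylor polynomials of degree $\ell$ of $g(d,\cdot,u)$ and $w_d(\cdot,u)$ at $0^+$, and put $\bar G=\varphi(\bar g)\bar w$. Since $|\varphi|$ and $|\varphi'|$ are at most one, $|G(x)-\bar G(x)|\le C\bar Bx^s$ on $[0,1]$. Also $G'(0^+)=\bar G'(0)$. Hence $|\mathcal E(G)-\mathcal E(\bar G)|\le C\bar Bb^{s-1}$.

On $[0,1]$, the derivatives of $\bar g$ of positive order are bounded by $C\bar B$, and $\bar w$ and its derivatives are bounded by $C$. The chain rule gives $|\bar G^{(k)}|\le Cr(\bar B/r)^k$ for $1\le k\le M+1$. Taylor's formula with $k=1$ and with $k=M+1$ yields
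\[
|\mathcal E(\bar G)|\le C\bar B\min\{1,\bar Bb/r\}^M\le C\bar B^q(b/r)^{q-1}.
\]
The same bounds apply to $x\mapsto G(-x)$, whose right derivative at zero is $-G'(0^-)$. Finally,
\[
G'(0^+)-G'(0^-)=\varphi(g(d,0,u))\{w_d'(0^+,u)-w_d'(0^-,u)\}.
\]
Take expectations over $U$ and use (\ref{eq:obs}) and (\ref{eq:kink}).
\end{proof}

\begin{lemma}\label{l:var}
Let $b\in(0,1]$ and write $\mu_d^\circ=\hat\mu_d-\E\hat\mu_d$. Then
\[
\E|\mu_d^\circ(1,b)|+\E\sup_y|\mu^\circ_d(R_{y,r},b)|\le\frac C{\sqrt{nb^3}},\qquad
\E\int_{-L}^L|\mu_d^\circ(\varphi_{j,y},b)|dy\le C\sqrt{\frac{r_j}{nb^3}}.
\]
The first bound also holds with $R_0$ in place of $R$.
\end{lemma}

\begin{proof}
The density of $X$ is at most $L$, so $\E[b^{-4}K(|X|/b)^2]\le Cb^{-3}$. This bounds the variance of $\hat\mu_d(1,b)$. Since $R_{y,r}(z)=\int\one\{z\le y-rt\}R'(t)dt$, it suffices to bound the supremum over indicators. Symmetrize with Rademacher signs, condition on the data, and order the observations by $Y_i$. The supremum is then at most the maximal absolute partial sum of a martingale, and Doob's $L^2$ inequality gives the first bound.

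For $j\ge1$, $\varphi_{j,y}(z)$ is a fixed $C_c^\infty$ function of $(y-z)/r_j$. Hence $\int_{-L}^L\varphi_{j,y}(z)^2dy\le Cr_j$ for all $z$, and this also holds for $j=0$. The second bound follows by integrating the variance over $y$ and applying the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{l:inv}
(i) For $F\in[0,1]$ and real $x,z$, we have $|[x/z]_0^1-F|\le2L\{|x-\Delta F|+|z-\Delta|\}$.\newline
(ii) $\int_\Theta|\hat Q_d-Q_d|\le\int_{-L}^L|\hat F_d-F_d|$.\newline
(iii) Let $e,r\ge0$. If $F_d(y-r)-e\le\hat F_d(y)\le F_d(y+r)+e$ on $[-L,L]$, then
\[
\hat Q_d(\theta-e)-r\le Q_d(\theta)\le\hat Q_d(\theta+e)+r\qquad\text{for }\theta\in[a/2,1-a/2].
\]
\end{lemma}

\begin{proof}
(i) If $|z|\ge|\Delta|/2$, write $x/z-F=\{x-\Delta F+F(\Delta-z)\}/z$. Otherwise the right side is at least one.

(ii) We have $F_d(y)<\theta$ exactly when $y<Q_d(\theta)$. So (\ref{eq:Q}) applied to $F_d$ returns $Q_d$ on $\Theta$. Now use Fubini's theorem and $\int|\one\{x<\theta\}-\one\{z<\theta\}|d\theta=|x-z|$.

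(iii) If $y<Q_d(\theta)-r$, then $\hat F_d(y)<\theta+e$. If $y\ge Q_d(\theta)+r$, then $\hat F_d(y)\ge\theta-e$. Insert these facts in (\ref{eq:Q}) and use $|Q_d(\theta)|\le L$.
\end{proof}

\subsubsection{Least Favorable Structures}\label{sec:lf}

We perturb the compliers' outcome distribution and let a group of always-takers cancel the resulting change in the data.

Let $\psi(y)=(2/\pi)(1+y^2)^{-2}$, with distribution function $\Psi$. Fix an even $C^\infty$ function $\Lambda$ with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For $\Omega\in[1,\infty]$ put
\[
\kappa_\Omega(\omega)=\frac{\Lambda(\omega/\Omega)}{\pi(1+\omega^2)},\qquad k_\Omega(x)=\int e^{i\omega x}\kappa_\Omega(\omega)d\omega.
\]
Then $k_\infty(x)=e^{-|x|}$. For finite $\Omega$, the function $k_\Omega$ is the convolution of the Lipschitz function $k_\infty$ with a Schwartz kernel of width $1/\Omega$. This and Plancherel's theorem give
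\begin{equation}\label{eq:k}
|k_\Omega|\le1,\qquad|k_\Omega^{(j)}|\le C_j\Omega^{j-1}\ \ (j\ge1),\qquad\int(k_\infty-k_\Omega)^2\le C\Omega^{-3}.
\end{equation}

Let $\zeta$ be a real Schwartz function with $\zeta(0)=1$, to be chosen in Lemmas \ref{l:linear} and \ref{l:curved}. For $r\in(0,1]$, $0<\eps\le c_0r$, points $y_k$ and signs $\sigma_k\in\{-1,1\}$, put
\[
Z_\sigma(y)=\eps\sum_k\sigma_k\,\zeta\Big(\frac{y-y_k}r\Big).
\]
We use two layouts. Each specifies the points, a density $\bar\psi$ and a number $\eta\le c_0$.
\begin{itemize}
\item \emph{Single.} There is one point, $y_1=\Psi^{-1}(\theta_0)$. Put $\bar\psi(y)=r^{-1}\psi((y-y_1)/r)$ and $\eta=\eps$.
\item \emph{Grid.} The points are the multiples of $C_1r$ in $[-c_1,c_1]$, where $C_1\ge1$ and $\Psi([-2c_1,2c_1])\subset\Theta$. Put $\bar\psi=\psi$ and $\eta=\eps/r$.
\end{itemize}
In both layouts, $\Sigma(y)=\sum_k(1+|y-y_k|/r)^{-4}$ satisfies
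\begin{equation}\label{eq:dom}
\Sigma\le C\psi,\qquad(\eps/r)\Sigma\le C\eta\bar\psi.
\end{equation}
This is immediate for the single layout. For the grid, $\Sigma$ is bounded, and it is at most $Cr^3|y|^{-4}$ when $|y|\ge2c_1$. We take $C_1$ large and $c_2\le c_1$ small, so that the intervals $I_k=[y_k-c_2r,y_k+c_2r]$ are disjoint and $\sigma_kZ_\sigma\ge\eps/2$ on $I_k$. We take $c_0$ small, so that $|Z_\sigma'|\le\psi/2$ by (\ref{eq:dom}).

The structure indexed by $\sigma$ is as follows. Let $h=k_\infty/2$, so that $h>1/6$ on $[-1,1]$. Let $X$ be uniform on $[-1,1]$ and independent of $(U,V)$. The untreated outcome is constant in $x$, has density $\psi$, and is independent of everything else. There are three groups of types, each of probability $1/3$. Given the type, $V$ is uniform on $[0,1]$ in group 1, and has a fixed smooth density supported in $[0,1/6]$ in groups 2 and 3. These two groups are therefore always treated.

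In group 1 the treated outcome is constant in $x$, with distribution function $\Psi+Z_\sigma$. In group 2 it is constant in $x$, with density $\bar\psi$. In group 3 we require that, for each $x$, the variable $g(1,x,U)$ has a density of the form
\begin{equation}\label{eq:mask}
\nu(x,y)-\tfrac12k_\Omega(x)Z_\sigma'(y),\qquad\text{with $\nu$ not depending on $\sigma$}.
\end{equation}

Assumption \ref{a:1} (i)--(iii) holds with $\Delta=-1/6$. Only group 1 contains local compliers, so $F_0=\Psi$ and $F_1=\Psi+Z_\sigma$. If $y\in I_k$ and $\theta=\Psi(y)$, then $Q_0(\theta)=y$ and $\sigma_k\{F_1(y)-\theta\}\ge\eps/2$. Since $F_1$ has a bounded density,
\begin{equation}\label{eq:sep}
-\sigma_k\tau(\theta)\ge c\eps\qquad\text{for all }\theta\in\Psi(I_k).
\end{equation}
The density of $(X,Y)$ on the event $\{D=0\}$ does not depend on $\sigma$. On $\{D=1\}$ it equals
\begin{equation}\label{eq:density}
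\tfrac16\{h(x)\psi(y)+\bar\psi(y)+\nu(x,y)\}+\tfrac1{12}\{k_\infty(x)-k_\Omega(x)\}Z'_\sigma(y).
\end{equation}
Group 2 alone contributes $\bar\psi/6$, so (\ref{eq:density}) is at least $\bar\psi/6$. If two sign vectors differ only in coordinate $k$, the $\chi^2$ divergence between the laws of one observation is therefore at most
\begin{equation}\label{eq:chi}
C\Omega^{-3}\frac{\eps^2}{r^2}\int\frac{\zeta'((y-y_k)/r)^2}{\bar\psi(y)}dy\le
\begin{cases}C\eps^2\Omega^{-3}&\text{(single)},\\ C\eps^2\Omega^{-3}/r&\text{(grid)}.\end{cases}
\end{equation}

It remains to construct group 3. The first construction uses straight lines only.

\begin{lemma}[Linear Responses]\label{l:linear}
Let $\F\zeta$ be even, nonnegative, smooth and supported in $\{1\le|\xi|\le2\}$, and let $c_0$ be small. In either layout and for every $\Omega\in[1,\infty]$, condition (\ref{eq:mask}) is met by responses $g(1,x,U)=A+rWx$. Apart from an atom at zero, $W$ has density $C_2\eta\lambda(w)$, where
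\[
\lambda(w)=(1+w^2)^{-1}\one\{|w|\le2\Omega\}.
\]
Thus $\Prob(B>t)\le C\eta/(1+t/r)$. For finite $\Omega$, we have $B\le2r\Omega$ and $\E B^q\le C\eta r^q\Omega^{q-1}$.
\end{lemma}

\begin{proof}
Define the real function
\[
\Gamma(t,w)=\frac1{2\pi}\int e^{i\xi t}\,i\xi\,\F\zeta(\xi)\,|\xi|\,\kappa_\Omega(\xi w)\,d\xi.
\]
Uniformly in $\Omega$, we have $|\kappa_\Omega^{(j)}(\omega)|\le C_j(1+|\omega|)^{-2-j}$. Hence $|\partial_\xi^j\kappa_\Omega(\xi w)|\le C_j\lambda(w)$ for $1\le|\xi|\le2$. Four integrations by parts give
\begin{equation}\label{eq:Gamma}
|\Gamma(t,w)|\le C(1+|t|)^{-4}\lambda(w).
\end{equation}
The Fourier transform of $\Gamma(\cdot,w)$ vanishes at zero, so $\int\Gamma(t,w)dt=0$. The substitution $\omega=\xi w$ gives $\int e^{-i\xi wx}|\xi|\kappa_\Omega(\xi w)dw=k_\Omega(x)$, and therefore
\begin{equation}\label{eq:slice}
\int\Gamma(t-wx,w)\,dw=k_\Omega(x)\zeta'(t).
\end{equation}
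With $\delta_0$ the point mass at zero, let $(A,W)$ have the law
\[
\Big\{C_2\eta\bar\psi(z)\lambda(w)-\frac\eps{2r}\sum_k\sigma_k\Gamma\Big(\frac{z-y_k}r,w\Big)\Big\}dz\,dw
+\Big(1-C_2\eta\int\lambda\Big)\bar\psi(z)dz\,\delta_0(dw).
\]
By (\ref{eq:dom}) and (\ref{eq:Gamma}), the first part is nonnegative when $C_2$ is large. The second is nonnegative when $c_0\le1/(\pi C_2)$. Since $\int\Gamma(t,w)dt=0$, the total mass is one and $W$ has the stated law. By (\ref{eq:slice}), the part of the density of $A+rWx$ that depends on $\sigma$ is
\[
-\frac\eps{2r}\sum_k\sigma_k\int\Gamma\Big(\frac{y-y_k}r-wx,w\Big)dw=-\tfrac12k_\Omega(x)Z_\sigma'(y).
\]
The bounds on $B$ follow because $B=r|W|$ in group 3 and $B=0$ in the other groups.
\end{proof}

\begin{lemma}[Curved Responses]\label{l:curved}
Let $\zeta\in C_c^\infty(-1,1)$, and let $c_0$ be small. In the single layout and for every $\Omega\in[1,\infty)$, condition (\ref{eq:mask}) is met by responses with $B\le C\eps r\Omega^{s-1}$.
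\end{lemma}

\begin{proof}
For $|z|\le c_0$, the map $t\mapsto\{t+1-z\zeta(t)\}/2$ from $[-1,1]$ onto $[0,1]$ has derivative at least $1/4$. Let $\Upsilon(z,\cdot)$ be its inverse. By the implicit function theorem, each derivative of $\Upsilon$ in $z$ is uniformly bounded. With $W$ uniform on $[0,1]$, put
\[
g(1,x,U)=y_1+r\,\Upsilon(\sigma_1\eps k_\Omega(x),W).
\]
On $[y_1-r,y_1+r]$ its distribution function is $\{(y-y_1)/r+1-k_\Omega(x)Z_\sigma(y)\}/2$, which gives (\ref{eq:mask}). By (\ref{eq:k}) and the chain rule, its $j$th derivative in $x$ is bounded by $C_j\eps r\Omega^{j-1}$ for $j\ge1$. The increments of its $\ell$th derivative are thus at most
\[
C\eps r\Omega^{\ell-1}\min\{1,\Omega|x-x'|\}\le C\eps r\Omega^{s-1}|x-x'|^{s-\ell}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:rate}}\label{sec:proofrate}

By the definition of $R$,
\[
F_d(y)-\int R_{y,r}\,dF_d=(-1)^M\int\nabla^M_{-rt}F_d(y)\,dR_0(t).
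\]
Assumption \ref{a:2} (ii) therefore gives, with the norm taken in $y$,
\begin{equation}\label{eq:smooth}
\Big\|F_d(y)-\int R_{y,r}\,dF_d\Big\|_{L^p(\mathbb R)}\le Cr^\gamma.
\end{equation}

\noindent\textbf{Upper bound for $p=\infty$:}
Apply Lemma \ref{l:bias} to $rR_{y,r}/C$ and to the constant function $r$. Together with Lemma \ref{l:var}, Lemma \ref{l:inv} (i) and (\ref{eq:smooth}), this shows that $\hat e=\sup_y|\hat F_d(y)-F_d(y)|$ satisfies
\begin{equation}\label{eq:sup}
\E\hat e\le C\Big\{r^\gamma+\frac{b^{s-1}+(b/r)^{q-1}}r+\frac1{\sqrt{nb^3}}\Big\}\le C\eps.
\end{equation}
The last step uses (\ref{eq:estinf}) and the identity $nb^3\eps^2=1$, which follows from (\ref{eq:rhoinf}). If $\hat e\le a/2$, Lemma \ref{l:inv} (iii) with $r=0$ gives $Q_d(\theta-\hat e)\le\hat Q_d(\theta)\le Q_d(\theta+\hat e)$ on $\Theta$, so $|\hat Q_d-Q_d|\le L\hat e$. Otherwise $|\hat Q_d-Q_d|\le2L\le4L\hat e/a$. This proves the bound.

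\medskip\noindent\textbf{Upper bound for $p=1$:}
For any measurable $\varsigma$ with $|\varsigma|\le1$, the function $\varphi(z)=\int_{-L}^L\varsigma(y)\varphi_{j,y}(z)dy$ satisfies $|\varphi^{(k)}|\le Cr_j^{1-k}$ for $0\le k\le M+1$. Take $\varsigma(y)$ to be the sign of the bias of $\hat\mu_d(\varphi_{j,y},b_j)$. Lemmas \ref{l:bias} and \ref{l:var} then give
\begin{equation}\label{eq:level}
\E\int_{-L}^L\Big|\hat\mu_d(\varphi_{j,y},b_j)-\Delta\int\varphi_{j,y}\,dF_d\Big|dy\le C\Big\{b_j^{s-1}+(b_j/r_j)^{q-1}+\sqrt{\frac{r_j}{nb_j^3}}\Big\}.
\end{equation}
By (\ref{eq:est1}), the first two terms are at most $\eps r_j^\delta+\eps(r_J/r_j)^\delta$. Their sum over $j\le J$ is $O(\eps)$. By the choice of $\delta$,
\[
\sqrt{\frac{r_j}{nb_j^3}}\le n^{-1/2}\Big\{\eps^{-\frac3{2(s-1)}}r_j^{1/4}+\eps^{-\frac3{2(q-1)}}r_J^{-1}(r_J/r_j)^{3/4}\Big\}.
\]
Since $r_J>\eps^{1/\gamma}/2$ and $n^{-1/2}=\eps^{1/(2\rho_1)}$, the sum of these terms is also $O(\eps)$ by (\ref{eq:rho1}). The error $\E|\hat\mu_d(1,b_0)-\Delta|$ obeys the bound (\ref{eq:level}) with $j=0$. Because $\sum_{j\le J}\varphi_{j,y}=R_{y,r_J}$, the result follows from (\ref{eq:smooth}) and Lemma \ref{l:inv} (i), (ii).

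\medskip\noindent\textbf{Lower bounds:}
For small $\eps$, use the structures of Appendix \ref{sec:lf} with the choices in the table. In the third row take $r=1$ and $\theta_0=1/2$. In the other rows take $r=(\eps/c_0)^{1/\gamma}$. In every row, $\eps\le c_0r^\gamma\le c_0r$. By (\ref{eq:chi}), the $\chi^2$ divergence between neighboring sign vectors is at most $C\eps^m$, with $m$ as shown.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cllll}
\hline
$p$ & responses & layout & $\Omega$ & $m$\\
\hline
$\infty$ & curved & single & $(\eps r)^{-1/(s-1)}$ & $2+\frac{3(1+1/\gamma)}{s-1}$\\
$\infty$ & linear & single & $r^{-1}(\eps r)^{-1/(q-1)}$ & $2+\frac3\gamma+\frac{3(1+1/\gamma)}{q-1}$\\
$1$ & curved & single & $\eps^{-1/(s-1)}$ & $2+\frac3{s-1}$\\
$1$ & linear & grid & $r^{-1}\eps^{-1/(q-1)}$ & $2+\frac2\gamma+\frac3{q-1}$\\
\hline
\end{tabular}
\end{center}

We first check that these structures belong to $\M_p$ when $L$ is large. In the curved rows, Lemma \ref{l:curved} gives $B\le C$. In the linear rows, $\Omega=r^{-1}(\eta r)^{-1/(q-1)}$, so Lemma \ref{l:linear} gives $\E B^q\le C$. If $1/(q-1)$ is replaced by zero, then $\Omega=1/r$ and $B\le2$. Next, $\|Z_\sigma^{(j)}\|_{L^p}\le C_j\eps r^{-j}$ for $j\ge0$, and hence
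\[
\|\nabla_t^{\lceil\gamma\rceil}Z_\sigma\|_{L^p}\le C\eps\min\{1,|t|/r\}^{\lceil\gamma\rceil}\le C|t|^\gamma.
\]
The corresponding norm for $\Psi$ is at most $C\min\{|t|,|t|^{\lceil\gamma\rceil}\}\le C|t|^\gamma$. This verifies Assumption \ref{a:2} (ii). Parts (iii) and (iv) hold because the densities of $F_0$ and $F_1$ lie between $\psi/2$ and $3\psi/2$.

Now put $\eps=c_3n^{-1/m}$. The Kullback--Leibler divergence is additive over observations and is at most the $\chi^2$ divergence. By Pinsker's inequality, the total variation distance between the laws of the sample under neighboring sign vectors is at most $Cc_3^{m/2}$. Choose $c_3$ to make this at most $1/2$. If $\sigma$ and $\sigma'$ differ only in coordinate $k$, then (\ref{eq:sep}) gives, for every estimator and every $\theta\in\Psi(I_k)$,
\begin{equation}\label{eq:lecam}
\E_\sigma|\hat\tau(\theta)-\tau_\sigma(\theta)|+\E_{\sigma'}|\hat\tau(\theta)-\tau_{\sigma'}(\theta)|\ge\tfrac12|\tau_\sigma(\theta)-\tau_{\sigma'}(\theta)|\ge c\eps.
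\end{equation}
For the first two rows, take $\theta=\theta_0$. For the last two rows, the sets $\Psi(I_k)$ are disjoint subsets of $\Theta$ with total length at least $c$. Average (\ref{eq:lecam}) over $\sigma$, integrate over $\Psi(I_k)$ and sum over $k$. In each row the minimax risk is thus at least $cn^{-1/m}$. For each $p$, the larger of the two values of $m$ is $1/\rho_p$. \qed

\subsection{Proof of Theorem \ref{th:band}}

Put $F_{d,r}(y)=\int R_0((y-z)/r)dF_d(z)$. Then $F_d(y-r)\le F_{d,r}(y)\le F_d(y+r)$. The argument for (\ref{eq:sup}), with $F_{d,r}$ as the target, does not use (\ref{eq:smooth}). It gives
\[
\E\max_d\sup_y|\hat F_d(y)-F_{d,r}(y)|\le C_*\eps,
\]
which defines $C_*$. By Markov's inequality, the hypothesis of Lemma \ref{l:inv} (iii) holds for both values of $d$ with probability at least $1-\alpha$. Its conclusion gives (i).

On the same event, apply that lemma at $\theta\pm2e$. This gives
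\[
\hat Q_d(\theta+e)-\hat Q_d(\theta-e)\le Q_d(\theta+2e)-Q_d(\theta-2e)+2r\le4Le+2r.
\]
The width of the band is therefore at most $8Le+8r$. Since $r=\eps$, this proves (ii).

For (iii), use whichever of the first two rows of the table has the larger $m$, and choose $c_3$ so that the total variation distance is at most $\alpha$. Under either structure, the interval contains both values of $\tau(\theta_0)$ with probability at least $1-3\alpha$. By (\ref{eq:sep}), these values differ by at least $c_\alpha n^{-\rho_\infty}$. \qed

\subsection{Proof of Proposition \ref{p:width}}

For the lower bound, use the single layout and Lemma \ref{l:linear} with $\Omega=\infty$, $\eps=c_0r^\gamma$ and $\eps r=c\beta$. Then $\Prob(B>t)\le C\eps r/t\le\beta/t$, and the other assumptions hold as in Appendix \ref{sec:proofrate}. The two structures have the same observed law. By (\ref{eq:sep}), their effects at $\theta_0$ differ by at least $c\beta^{\gamma/(\gamma+1)}$.

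For the upper bound, let $\varphi=R_{y,r}$. By (\ref{eq:obs}), the observed law determines the continuous function $\mu(x)=\E[\varphi(g(d,x,U))w_d(x,U)]$. In the quotient $\{\mu(x)+\mu(-x)-2\mu(0)\}/x$, split $w_d(\pm x,U)$ into $w_d(0,U)$ and the remainder. As $x\downarrow0$, the contribution of the remainder tends to $(2d-1)\Delta\int\varphi\,dF_d$, by bounded convergence and (\ref{eq:kink}). By Taylor's formula, the other contribution is at most
\[
C\,\E\min\{x^{-1},\,x(1+B/r)^2\}\le Cx+\frac{Cx}{r^2}\int_0^{r/x}t\,\Prob(B>t)dt\le Cx+C\beta/r.
\]
With $\varphi=1$ this contribution vanishes, so $\Delta$ is identified. By (\ref{eq:smooth}), two structures with the same observed law have distribution functions $F_d$ that differ uniformly by at most $C(\beta/r+r^\gamma)$. Take $r=\beta^{1/(\gamma+1)}$ and use Assumption \ref{a:2} (iv). \qed

\subsection{Proof of Proposition \ref{p:wald}}

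Let $K_*$ be the equivalent kernel for the right slope minus the left slope of the local cubic fit. It is bounded, supported on $[-1,1]$ and not almost everywhere zero. Hence $\F K_*(\omega_0)\ne0$ for some $\omega_0>0$. Fix $S>0$ and put $r_n=Sb_n/\omega_0$.

Take the structure of Appendix \ref{sec:lf} with $Z_\sigma$ replaced by zero, and give groups 2 and 3 the responses $A+Sx$, where $A$ has the distribution function
\[
\Psi_n(z)=\Psi(z)+\tfrac12r_n\psi(z)\sin(z/r_n).
\]
This function is increasing for large $n$ because $|\psi'|\le C\psi$. We have $F_0=F_1=\Psi$ and $B\le S$, so the structure belongs to $\M_1\cap\M_\infty$ for large $L$. Moreover,
\[
\E[\one\{Y\le y\}D\mid X=x]=\tfrac13h(x)\Psi(y)+\tfrac23\Psi_n(y-Sx)=:\mu_n(x,y)
\]
is Lipschitz in $x$, uniformly in $n$.

Fix $y$ and subtract the constant $\mu_n(0,y)$ from the regressand, which leaves the fitted slopes unchanged. The normalized design matrices converge in probability to nonsingular limits. The residuals contribute $O_P((nb_n^3)^{-1/2})$ to each slope. The sample averages involving $\{\mu_n(X_i,y)-\mu_n(0,y)\}/b_n$, which is bounded in the window, differ from their means by $O_P((nb_n)^{-1/2})$. The numerator of $\tilde F_1(y)$ is therefore $b_n^{-1}\int K_*(z)\mu_n(b_nz,y)dz+o_P(1)$, and the denominator tends to $-1/3$. Evaluating the integral gives, for a fixed phase $\phi_0$ and $c_*=|\F K_*(\omega_0)|/\omega_0$,
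\[
\tilde F_1(y)=\Psi(y)+c_*S\psi(y)\sin(y/r_n+\phi_0)+o_P(1).
\]
In the same way, $\tilde F_0(y)=\Psi(y)+o_P(1)$.

By Fubini's theorem, these remainders tend to zero in Lebesgue measure on $[-T,T]$, in probability. Under Lebesgue measure, the phase $y/r_n$ modulo $2\pi$ is asymptotically uniform and independent of $y$. With $\Phi$ uniform on $[0,2\pi]$, it follows that $\tilde Q_1(\theta)$ converges in probability to
\[
-T+\int_{-T}^T\Prob\{\Psi(y)+c_*S\psi(y)\sin\Phi<\theta\}dy.
\]
As $S\to\infty$ the integrand tends uniformly to $1/2$, so this limit tends to zero uniformly on $\Theta$. On the other hand, $\tilde Q_0(\theta)$ converges in probability to $\Psi^{-1}(\theta)$ truncated to $[-T,T]$, which is nonzero for $\theta\ne1/2$. For a large fixed $S$, the limit of $\tilde\tau$ thus has positive $L^1(\Theta)$ norm, while $\tau\equiv0$. \qed

\end{document}
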